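# Distributed Reinforcement Learning from Arbitrary Training Sequences in Stochastic Cooperative Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Lauer and Riedmiller proved that agents who cannot see each other's actions can learn an optimal team policy in a deterministic environment, from any training sequence that contains every state-action pair infinitely often. Later guarantees for stochastic environments prescribe how the team explores. We treat stochastic environments without prescribing the exploration, and determine exactly what can be learned.

Suppose that the noise level is $\sigma$, the discount factor is $\beta$, and action vectors occur infinitely often in runs of length about $\kappa\ln n$, where $n$ counts the visits to a state. The smallest asymptotic loss that can be guaranteed with high probability is then $\sigma\sqrt{8/\kappa}/(1-\beta)$. It is exactly half as large if the training actions do not react to the outcomes. One model-free algorithm attains both values without knowing $\kappa$, and for $\sigma=0$ it is the algorithm of Lauer and Riedmiller.

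## 1. Introduction

In a Markov Decision Process (MDP), Q-learning separates learning from exploring: almost any source of training data will do, provided that it keeps trying everything. In a cooperative multi-agent MDP (MAMDP), several agents choose the components of an action vector and receive a common reward. The agents are *independent learners* if each sees only its own component.

Does the separation survive for independent learners? For deterministic environments, Lauer and Riedmiller (2000) showed that it does. Their agents learn a projection of the optimal Q-table and agree on an optimal policy, whoever generates the training sequence. The stochastic case was left open, because an agent cannot tell whether a good outcome is due to its teammates or to luck.

What must a training sequence contain for the two causes to be separable? We measure it by its *persistence* $\kappa$, the upper limit of the length of a run of an action vector divided by the logarithm of the number of visits to the state. The runs may be arbitrarily rare, the agents are not told when they occur, and anything may happen between them.

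For every confidence level $1-\alpha\in(0,1)$, we prove that the best guarantee on the asymptotic loss is

$$
\frac{\varepsilon}{1-\beta},\qquad
\varepsilon=\begin{cases}\sigma\sqrt{8/\kappa}&\text{for general training behaviour,}\\[2pt] \sigma\sqrt{2/\kappa}&\text{for open-loop training behaviour.}\end{cases}
\tag{1}
$$

Here $\varepsilon=0$ if $\sigma=0$ or $\kappa=\infty$. Thus, in the presence of noise, superlogarithmic runs suffice for optimality, and runs of length $C\ln n$ do not suffice for any constant $C$.

Sections 5 and 6 prove the upper bound, for the Q-values and for the policy. Section 7 proves the lower bound for all learning algorithms. It also shows that two further differences from the deterministic theorem are unavoidable: a positive failure probability and, when optimal actions are tied, policies that store more than one action per state.

## 2. Related Work

The notion of an independent learner is taken from Claus and Boutilier (1998). Our starting point is Lauer and Riedmiller (2000). The optimistic projection, and the idea of changing the policy only when a commonly known value increases, are theirs. Hysteretic learners (Matignon et al., 2007) and lenient learners (Wei & Luke, 2016) soften the optimism, but have no such guarantee in stochastic environments.

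One group of methods for the stochastic case fixes a common exploration protocol (Brafman & Tennenholtz, 2003; Lauer & Riedmiller, 2004; Kapetanakis et al., 2005). In this way Xu, Bi and Chang (2026) match the regret of central Q-learning. These results depend on control of the training sequence, which our learners do not have.

A second group holds the teammates' behaviour fixed for long periods. Yongacoglu, Arslan and Yüksel (2022) reach team optimality using synchronized exploration phases. Their unsynchronized variant (2023) prescribes the form of each agent's phases and is proved to reach an equilibrium.

Closest to our update is Best Possible Q-learning (Jiang & Lu, 2023), which first averages and then maximizes. Its convergence proof concerns an operator with exact expectations, and its tabular implementation collects data in common epochs. We use the same order of operations, but must locate the useful stretches in a single unmarked stream. To our knowledge, neither the logarithmic threshold for this problem nor the value (1) was known.

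Several tools come from elsewhere. Monotone lower estimates that certify a policy appear in Sidford et al. (2018), and replay of stored policies with a common random index appears in Jin et al. (2021). The logarithmic scale for window averages goes back to Erdős and Rényi (1970). Our open-loop lower bound adapts the detection threshold for a hidden interval (Arias-Castro et al., 2005). Proposition 4 uses a diagonal argument in the manner of Gold (1967), and Proposition 5 uses a chain of indistinguishable views, as in the coordinated attack problem (Varghese & Lynch, 1996).

## 3. Problem Description

Let $S$ be a finite set of states and $U=A_1\times\dots\times A_m$ a finite set of action vectors $u=(a^{(1)},\dots,a^{(m)})$. Each pair $(s,u)$ has an unknown distribution of reward $r$ and successor $s'$. Mean rewards are nonnegative, and $\beta\in[0,1)$. Put

$$BV(s,u)=\mathsf E[\,r+\beta V(s')\mid s,u\,].$$

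The optimal values satisfy $Q^*=BV^*$ and $V^*(s)=\max_uQ^*(s,u)$. Agent $j$ wants to learn the projection

$$q^{*(j)}(s,a)=\max_{u:\,a^{(j)}=a}Q^*(s,u).$$

**Noise.** The MAMDP has *noise level* $\sigma$ if, for all $(s,u)$, all $\lambda\in\mathbb R$ and all functions $0\le V\le V^*$,

$$\mathsf E\big[e^{\lambda(r+\beta V(s')-BV(s,u))}\,\big|\,s,u\big]\le e^{\lambda^2\sigma^2/2}.\tag{2}$$

Deterministic environments have noise level $0$. By Hoeffding's lemma, every MAMDP with rewards in $[0,R]$ has noise level $R/(2(1-\beta))$. The agents know a valid $\sigma$.

**Training.** At each step $t=0,1,\dots$ a *behaviour* selects a pair $(s_t,u_t)$, and a fresh outcome $(r_t,s'_t)$ is drawn. The behaviour may randomize and may depend on the entire past, including the agents' tables and past coin tosses. A single trajectory, $s_{t+1}=s'_t$, is a special case.

The *view* of agent $j$ is the sequence $(s_t,a_t^{(j)},r_t,s'_t)$. A behaviour is *open-loop* if the action vector for the $n$-th visit to $s$ is fixed before training, possibly at random, for all $n$ and $s$.

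**Persistence.** Let $\ell_n(s,u)$ be the largest $\ell\ge0$ such that $u$ is used at visits $n-\ell+1,\dots,n$ to $s$. Other states may be visited in between. For $\kappa\in[0,\infty]$, the pair $(s,u)$ is *$\kappa$-persistent* if it occurs infinitely often and

$$\limsup_{n\to\infty}\frac{\ell_n(s,u)}{\ln n}\ge\kappa .$$

For $\kappa=0$ this is the condition of Lauer and Riedmiller. When $\sigma>0$ we take $\kappa>0$ in (1).

**Policies.** A learner maps its view, and possibly coin tosses, to a component policy $\pi^{(j)}(s,\omega)\in A_j$. Here $\omega$ is uniform on $[0,1)$, common to the team, and drawn afresh at each step of execution. A policy is *deterministic* if it ignores $\omega$. The *loss* of the joint policy $\Pi$ is $\|V^*-V^\Pi\|_\infty$. Our algorithm uses no randomness while learning, and Section 6 gives two ways to execute its output without $\omega$.

## 4. Distributed Q-learning with Windows: Basic Idea

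A maximum over single outcomes selects lucky outcomes. An average over all outcomes mixes good and bad teammate actions. We therefore average over *windows* of consecutive visits to a state, subtract a margin for luck, and maximize over windows.

For the window of length $\ell$ that ends with the $n$-th visit, the margin is

$$b(n,\ell)=\sigma\sqrt{\frac2\ell\,\ln\frac{8|S|\,n(1+\ln n)^2\,\ell^2}{\alpha}}.\tag{3}$$

An agent need not know whether its teammates kept their actions during a window, since a mixture of action vectors is never worth more than the best of them. With high probability, every window therefore gives a valid lower bound, and a window inside a long run gives a good one.

Window lengths are capped by integers $L_n$ with

$$L_1=1,\qquad L_{n+1}-L_n\in\{0,1\},\qquad L_n/\ln n\to\infty.$$

Any such sequence may be used, for example $L_n=n$ or a sequence of order $\ln^2 n$.

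## 5. Learning Distributed Q-values

Each agent keeps a table $v$ on $S$ and a table $q^{(j)}$ on $S\times A_j$, both initially zero. Suppose that step $t$ is the $n$-th visit to $s$. Let $W_\ell$ be the set of times of the last $\ell$ visits to $s$, including $t$. The agent computes the target and the scores

$$y_t=r_t+\beta v_t(s'_t),\qquad z_\ell=\frac1\ell\sum_{\tau\in W_\ell}y_\tau-b(n,\ell)\quad(1\le\ell\le L_n).$$

With $a=a_t^{(j)}$, it sets

$$
\begin{aligned}
v_{t+1}(s)&=\max\Big\{v_t(s),\ \max_{\ell}z_\ell\Big\},\\
q^{(j)}_{t+1}(s,a)&=\max\Big\{q^{(j)}_t(s,a),\ \max_{\ell:\ a^{(j)}_\tau=a\text{ for all }\tau\in W_\ell}z_\ell\Big\}.
\end{aligned}\tag{4}
$$

All other entries stay unchanged. The scores and the table $v$ do not involve actions, so they are the same for all agents. Write $e_t=\|V^*-v_t\|_\infty$, and use the index $\infty$ for limits.

**Proposition 1**
*For every MAMDP of noise level $\sigma$ and every behaviour, there is an event $G$ of probability at least $1-\alpha$ on which the following hold.*

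*(a) $v_t\le V^*$ and $q_t^{(j)}\le q^{*(j)}$ for all $t$ and $j$.*

*(b) If every state has a $\kappa$-persistent optimal action vector, then $e_\infty\le\varepsilon/(1-\beta)$, with $\varepsilon$ as in (1).*

*(c) If all pairs are $\kappa$-persistent, then $\|q^{*(j)}-q^{(j)}_\infty\|_\infty\le\varepsilon/(1-\beta)$ for every $j$.*

*If $\sigma=0$, then $G$ has probability one.*

**Proof:**

*1. The event.* Put $\bar v_t=\min\{v_t,V^*\}$ and

$$\xi_t=r_t+\beta\bar v_t(s'_t)-B\bar v_t(s_t,u_t).$$

If $\sigma=0$, all $\xi_t$ vanish almost surely. Otherwise fix $s$, $n$ and $\ell\le n$. Let $I_t$ indicate that step $t$ is one of the visits $n-\ell+1,\dots,n$ to $s$. Both $I_t$ and $\bar v_t$ are determined before the outcome of step $t$. By (2),

$$\exp\sum_{\tau\le t}I_\tau\big(\lambda\xi_\tau-\lambda^2\sigma^2/2\big)$$

is a nonnegative supermartingale, so its limit has expectation at most one. Markov's inequality with $\lambda=\pm x/\sigma^2$ gives

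$$\Pr\Big(\text{visit $n$ occurs and }\Big|\frac1\ell\sum_tI_t\xi_t\Big|>x\Big)\le2e^{-\ell x^2/(2\sigma^2)}.\tag{5}$$

Let $G$ be the event that every window average of $\xi$ has absolute value at most its margin (3). Since $\sum_n 1/(n(1+\ln n)^2)\le2$ and $\sum_\ell\ell^{-2}\le2$, a union bound gives $\Pr(G)\ge1-\alpha$.

*2. Part (a), by induction on $t$.* The claim holds initially because $Q^*\ge0$. Suppose it holds up to $t$. Then $\bar v_\tau=v_\tau$ for $\tau\le t$, so every score at step $t$ satisfies

$$\frac1\ell\sum_{\tau\in W_\ell}Bv_\tau(s,u_\tau)-2b(n,\ell)\ \le\ z_\ell\ \le\ \frac1\ell\sum_{\tau\in W_\ell}Bv_\tau(s,u_\tau).\tag{6}$$

As $Bv_\tau\le Q^*$, the right side is at most $V^*(s)$. If agent $j$ used $a$ throughout the window, it is also at most $q^{*(j)}(s,a)$. This completes the induction. The tables are nondecreasing, so they converge, and $e_t$ is nonincreasing.

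*3. The effect of a run.* Suppose that $u$ is used throughout a window of length $\ell\le L_n$ which starts no earlier than step $t_0$ and ends at step $t$. For $\tau\ge t_0$ we have $Bv_\tau\ge Q^*-\beta e_{t_0}$. Hence (6) yields

$$v_{t+1}(s)\ \ge\ q^{(j)}_{t+1}(s,a^{(j)})\ \ge\ Q^*(s,u)-\beta e_{t_0}-2b(n,\ell).\tag{7}$$

We claim that every $\kappa$-persistent pair satisfies

$$v_\infty(s)\ \ge\ q_\infty^{(j)}(s,a^{(j)})\ \ge\ Q^*(s,u)-\beta e_\infty-\varepsilon.\tag{8}$$

For $\sigma=0$, apply (7) to arbitrarily late windows of length one.

For $\sigma>0$, take a rational $\kappa'\in(0,\kappa)$. For infinitely many $n$, the vector $u$ fills the window of length $\ell=\lceil\kappa'\ln n\rceil$ ending at visit $n$. Eventually $\ell\le L_n$. The starting times of these windows tend to infinity, and $b(n,\ell)\to\sigma\sqrt{2/\kappa'}$. Passing to the limit in (7) and letting $\kappa'\uparrow\kappa$ proves (8) with $\varepsilon=\sigma\sqrt{8/\kappa}$.

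For an open-loop behaviour, condition on the action vectors fixed in advance. The visit numbers of these windows are then nonrandom. Choose a subsequence whose $k$-th window has length at least $k$. By (5) and the Borel–Cantelli lemma, the averages of $\xi$ along it tend to zero almost surely. After removing a null set from $G$, we can therefore replace $2b$ in (7) by $b+o(1)$ along this subsequence. This proves (8) with $\varepsilon=\sigma\sqrt{2/\kappa}$.

*4. Parts (b) and (c).* Applying (8) to an optimal vector in each state gives $e_\infty\le\beta e_\infty+\varepsilon$, which is (b). Applying it to a vector that attains $q^{*(j)}(s,a)$ bounds the error of that entry by $\beta e_\infty+\varepsilon\le\varepsilon/(1-\beta)$. ∎

The proof also gives a finite-time bound. Take $L_n=n$. Suppose that the first $t$ steps split into $N$ intervals, each containing, for every state, a run of length $\ell$ of an optimal vector. Iterating (7) shows that on $G$

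$$e_t\le\beta^N\|V^*\|_\infty+\frac{2b(t,\ell)}{1-\beta}.\tag{9}$$

**Example 1**
Let every state be visited infinitely often. At each visit, every agent independently redraws its action uniformly with probability $p\in(0,1)$, and otherwise repeats its previous action in that state. This behaviour is open-loop. Put $\kappa=1/(m\ln\frac1{1-p})$ and fix $0<\kappa'<\kappa$.

Cut the visits between $2^i$ and $2^{i+1}$ into blocks of length $\lceil\kappa'\ln2^{i+1}\rceil$. Consider the event that all agents redraw at the start of a block, obtain $u$, and do not redraw again within the block. These events are independent and have probability of order $2^{-i\kappa'/\kappa}$. The number of blocks has order $2^i/i$, so almost surely infinitely many of the events occur.

All pairs are therefore $\kappa$-persistent, and the limiting error on $G$ is at most

$$\frac{\sigma}{1-\beta}\sqrt{2m\ln\frac1{1-p}}.$$

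## 6. Coordination between Agents

In a deterministic environment, each agent can store the action that it used when the value last increased. With windows, there is no single such action.

**Example 2**
Two agents choose signs, and matching signs are optimal. A window contains $k$ steps of $(+,+)$, then $k$ steps of $(-,-)$, and finally one step of $(+,-)$. For large $k$ its mean value is nearly optimal. But storing the last action gives $(+,-)$, and so does a majority vote by each agent.

We let the agents keep the whole window. Each has a list $\Lambda^{(j)}(s)$ for every state, initially consisting of one arbitrary action. Whenever $v(s)$ strictly increases in (4), let $\ell$ be the smallest maximizer of $z_\ell$ and put

$$\Lambda^{(j)}(s)=\big(a_\tau^{(j)}\big)_{\tau\in W_\ell}.\tag{10}$$

All agents select the same window. Under the policy $\Pi_t$, an agent whose list at $s$ has length $\ell$ plays entry $1+\lfloor\omega\ell\rfloor$. The team thus plays a uniformly chosen action vector of that window.

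**Proposition 2**
*On the event $G$ of Proposition 1 the following hold.*

*(a) $V^{\Pi_t}\ge v_t$ for all $t$. In particular, if every state has a $\kappa$-persistent optimal action vector, then*

$$\limsup_{t\to\infty}\|V^*-V^{\Pi_t}\|_\infty\le\frac{\varepsilon}{1-\beta}.$$

*(b) Suppose in addition that in every state this vector exceeds all others in $Q^*$ by more than $\varepsilon/(1-\beta)$. Then the deterministic greedy policies $\arg\max_aq_t^{(j)}(s,a)$ form the optimal policy for all large $t$.*

*(c) Fix the lists at any time $t$. Let the agents execute them cyclically, advancing by one entry at each visit to the state. If $x_k$ is the state at execution step $k$ and $R_k$ is the discounted return from that step on, then*

$$\limsup_{N\to\infty}\frac1N\sum_{k<N}\mathsf E\,[V^*(x_k)-R_k]\le e_t .$$

**Proof:** Put $g(s,u)=Bv_t(s,u)-v_t(s)$. We first show that the average of $g(s,\cdot)$ over the joint list of $s$ is nonnegative. If the list has never changed, then $v_t(s)=0$ and $Bv_t\ge0$. Otherwise $v_t(s)$ is the score of the stored window $W$. By (6) and monotonicity,

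$$v_t(s)\le\frac1{|W|}\sum_{\tau\in W}Bv_\tau(s,u_\tau)\le\frac1{|W|}\sum_{\tau\in W}Bv_t(s,u_\tau).$$

(a) We have shown that $v_t\le T v_t$, where $T$ is the Bellman operator of $\Pi_t$. This operator is a monotone contraction with fixed point $V^{\Pi_t}$. Iterating it gives $v_t\le V^{\Pi_t}$, and Proposition 1(b) gives the limit.

(b) Let $u^*$ be the optimal vector at $s$. By (8), the entry of $q^{(j)}_\infty(s,\cdot)$ for agent $j$'s component of $u^*$ is at least $V^*(s)-\varepsilon/(1-\beta)$. By Proposition 1(a), every other entry is at most $\max_{u\ne u^*}Q^*(s,u)$, which is strictly smaller.

(c) In any stretch of consecutive steps, the visits to a state consist of full cycles and at most one incomplete cycle. The sum of $g$ over the stretch is therefore at least $-C$, where $C$ is the sum of $|g|$ over all list entries. Let $g_k$ be the value of $g$ at execution step $k$. Telescoping gives

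$$\mathsf E R_k=\mathsf E\,v_t(x_k)+\sum_{i\ge0}\beta^i\,\mathsf E\,g_{k+i}.$$

Hence $\sum_{k<N}\mathsf E[R_k-v_t(x_k)]\ge-C/(1-\beta)$. Divide by $N$ and use $V^*-v_t\le e_t$. ∎

For $\kappa=\infty$, the loss of $\Pi_t$ tends to zero on $G$, whether or not there are ties. The gap condition in (b) then only asks that the optimal vectors be unique.

For $\sigma=0$ the margins vanish, and each earlier target in a window is already at most the table entry being updated. Only $\ell=1$ matters, $v_t(s)=\max_aq_t^{(j)}(s,a)$, and all lists have length one. Rules (4) and (10) become rules (6) and (8) of Lauer and Riedmiller (2000). Their convergence theorem is the case $\sigma=0$, $\kappa=0$.

## 7. Limits of Distributed Learning in Stochastic Environments

Could another algorithm do better? In this section the learners are arbitrary. They may use unlimited memory and private or shared coins, and they may know all action sets and parameters.

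The MAMDPs in the proofs have one state. Condition (2) then concerns the reward alone, and the loss is the gap in mean reward divided by $1-\beta$. We use Lévy's form of the Borel–Cantelli lemma: adapted events occur infinitely often almost surely on the set where the sum of their conditional probabilities given the past diverges.

**Proposition 3**
*Let $\sigma>0$, $0<\kappa<\infty$, $\beta\in[0,1)$ and $\eta\in(0,1)$. Consider either class of behaviours in (1), with its value of $\varepsilon$. There are action sets for two agents with the following property. For any learners, there are a MAMDP of noise level $\sigma$ with a unique optimal vector, and a behaviour in the class that almost surely makes all pairs $\kappa$-persistent, such that*

$$\Pr\Big(\limsup_{t\to\infty}\|V^*-V^{\Pi_t}\|_\infty\ge(1-\eta)\frac{\varepsilon}{1-\beta}\Big)\ge1-\eta .$$

**Proof:**

*1. Reduction to hiding one action.* Put $\Delta=(1-\eta/2)\varepsilon$, and give agent 1 a set of $k\ge4/\eta^2$ actions. For each $a^*\in A_1$ we will construct a MAMDP and a behaviour, with the required noise level and persistence, such that:

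- the vector $(a^*,+)$ exceeds all others in mean reward by at least $\Delta$;
- the law of agent 1's entire view is within total variation distance $\eta/2$ of a law $\nu$ that does not depend on $a^*$.

The behaviours will ignore the learners' coins. Let $p_t(a)$ be the probability that agent 1's policy at time $t$ plays $a$. Since $\sum_a\liminf_tp_t(a)\le1$, some $a^*$ has $\mathsf E_\nu\liminf_tp_t(a^*)\le1/k$. By Markov's inequality, $\liminf_tp_t(a^*)\le\eta/2$ with $\nu$-probability at least $1-\eta/2$.

In the MAMDP for $a^*$, this event has probability at least $1-\eta$. On it, the upper limit of the loss is at least $(1-\eta/2)\Delta/(1-\beta)$, which suffices.

*2. Open-loop construction.* Here $w:=\kappa\Delta^2/(2\sigma^2)<1$. Agent 2 has actions $+$ and $-$. Rewards are Gaussian with variance $\sigma^2$, with mean $\Delta$ at $(a^*,+)$ and mean $0$ elsewhere.

Training consists of epochs $i=i_0,i_0+1,\dots$. Epoch $i$ has one phase for each $a\in A_1$, throughout which agent 1 plays $a$. A phase consists of $N=2^i$ blocks of length $\ell=\lceil\kappa\ln N\rceil$. Agent 2 plays $+$ in one uniformly chosen block and $-$ in the others. Epoch $i$ ends at time $O(N\ell)$, so all pairs are $\kappa$-persistent.

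Let $\nu$ be the law of the view when all means are zero. Only the phases with $a=a^*$ differ from $\nu$. The likelihood ratio of such a phase is $Z=N^{-1}\sum_{n=1}^NZ_n$. Under $\nu$ the $Z_n$ are independent, and

$$\ln Z_n\sim\mathcal N(-D,2D),\qquad D=\frac{\ell\Delta^2}{2\sigma^2}=w\ln N+O(1).$$

Fix $w'\in(w,1)$. Under the measure weighted by $Z_1$, the law of $\ln Z_1$ is $\mathcal N(D,2D)$. So there is $c>0$ such that, for large $N$,

$$\mathsf E_\nu[Z_1;\,Z_1>N^{w'}]\le e^{-(w'\ln N-D)^2/(4D)}\le N^{-c}.$$

The truncated variable $Z_1\mathbf 1\{Z_1\le N^{w'}\}$ has second moment at most $N^{w'}$. Therefore

$$\mathsf E_\nu|Z-1|\le2N^{-c}+N^{(w'-1)/2}.$$

The phases are independent, and this bound is summable over $i$. A large $i_0$ makes the total variation distance at most $\eta/2$.

*3. General construction: the rewards.* Now $\kappa\Delta^2<8\sigma^2$. Choose $\sigma'\in(0,\sigma)$ with $\kappa\Delta^2<8\sigma'^2$. For a large even $d$, put $\theta=\Delta/(2\sigma'\sqrt d)$. Let $P_\pm$ be the law of

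$$\frac{\sigma'}{\sqrt d}\sum_{i=1}^d(1+\chi_i),$$

where the $\chi_i$ are independent signs with mean $\pm\theta$. The two means differ by $\Delta$, and both laws have noise level $\sigma'$ by Hoeffding's lemma. As $d\to\infty$,

$$J:=-\frac d2\ln(1-\theta^2)\longrightarrow\frac{\Delta^2}{8\sigma'^2}.$$

Fix $d$ with $J<1/\kappa$.

Call a block of $K$ rewards *balanced* if its $dK$ signs sum to zero. This can be read off the rewards. On a balanced block, the product of the ratios $P_+(r)/P_-(r)$ is one. Under $P_+$, a block is balanced with probability

$$\rho=\binom{dK}{dK/2}2^{-dK}(1-\theta^2)^{dK/2}\ge\frac{e^{-KJ}}{dK+1}.$$

Fix $K$ so large that $w:=\kappa\ln(1/\rho)/K<1$.

Define $P_0=(1+\gamma)P_--\gamma P_+$. For small $\gamma>0$, this is a probability law with the same support as $P_-$ and a smaller mean. It also has noise level $\sigma$ if $\gamma$ is small enough. Indeed, consider $2\lambda^{-2}\ln\mathsf E_{P_0}e^{\lambda(r-\mathsf Er)}$, extended by the variance at $\lambda=0$. This function is jointly continuous in $(\lambda,\gamma)$, is uniformly $O(1/|\lambda|)$, and is at most $\sigma'^2<\sigma^2$ at $\gamma=0$.

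Agent 2 has actions $+$, $-$ and $0$. The reward law is $P_+$ at $(a^*,+)$, it is $P_0$ at every $(a,0)$, and it is $P_-$ elsewhere.

*4. General construction: the behaviour.* Epoch $i$ has one phase of $2^i$ blocks for each action vector, in a fixed order. Each vector is played throughout its phase, except in the phase of $(a^*,+)$.

In that phase agent 1 plays $a^*$, while agent 2 keeps a private bit $h$. At the start of the phase and after every unbalanced block, $h$ is redrawn with $\Pr(h=1)=p_0$. After a balanced block it is kept. Before each step, let

$$p=p_0\prod\frac{P_+(r)}{P_-(r)},$$

where the product runs over the earlier rewards of the current block. Choose $p_0>0$ so small that $p\le\gamma/(1+\gamma)$ always. If $h=1$, agent 2 plays $+$. If $h=0$, it plays $0$ with probability $p/(\gamma(1-p))$ and $-$ otherwise.

We show by induction that $p$ is the conditional probability of $h=1$ given the past rewards. If this holds before a step, the conditional law of the next reward is

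$$pP_++\frac p\gamma P_0+\Big(1-p-\frac p\gamma\Big)P_-=P_- .\tag{11}$$

Bayes' rule then multiplies $p$ by $P_+(r)/P_-(r)$, as required. At the end of a block the conditional probability returns to $p_0$, either because the block is balanced or because $h$ is redrawn.

By (11), the rewards of this phase are independent with law $P_-$. The same is true in the phase of $(a,+)$ for every $a\ne a^*$. So the law of agent 1's view does not depend on $a^*$ at all.

It remains to check that $(a^*,+)$ is $\kappa$-persistent; the other vectors clearly are. Let $t_i=O(2^i)$ be the end of epoch $i$, and put $g=\lceil\kappa\ln t_i/K\rceil$. Divide the phase of $(a^*,+)$ into groups of $g+1$ blocks.

Given any past, the first block of a group is unbalanced with probability at least some constant $c>0$, because all three laws have full support. With conditional probability at least

$$c\,p_0\,\rho^g\ge c\,p_0\,\rho\,t_i^{-w},$$

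this happens, the new bit is $1$, and the next $g$ blocks are balanced. The result is a run of length at least $\kappa\ln t_i$. The number of groups has order $2^i/i$ and $w<1$, so the conditional probabilities have a divergent sum. Lévy's lemma completes the proof. ∎

Propositions 2 and 3 establish (1). The two constants correspond to the Kullback–Leibler divergence $\Delta^2/(2\sigma^2)$ and the Chernoff information $\Delta^2/(8\sigma^2)$ between two Gaussians. A teammate that reacts to the rewards can abandon every run that begins to reveal itself.

For $\beta>0$, no finite $\kappa$ guarantees optimality even when rewards are deterministic and only transitions are random. To see this, replace each reward value in steps 3 and 4 by an auxiliary state that pays this value and leads back. Use any fixed $\infty$-persistent schedule in the auxiliary states. Agent 1 gains no information, and the loss at the original state is multiplied by $\beta/(1+\beta)$.

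Next we show that $\alpha$ cannot be set to zero. Call a behaviour *admissible* if it almost surely makes all pairs $\infty$-persistent.

**Proposition 4**
*Consider one state, rewards in $\{0,1\}$, and two agents with two actions each. No learners have loss tending to zero almost surely for every such MAMDP and every admissible behaviour.*

**Proof:** Suppose that such learners exist. Give $(1,1)$ and $(1,2)$ mean reward $1/2$, and give $(2,1)$ mean reward $1/4$. The vector $(2,2)$ has mean $3/4$ in $\mathcal M$ and $1/4$ in $\mathcal M'$. A *quiet phase* consists of rounds $n=1,2,\dots$. In round $n$, agent 1 plays each of its actions $n$ times in a row, while agent 2 plays $1$.

Let an endless quiet phase start at a fixed time, after any behaviour. In $\mathcal M'$, agent 2 could instead alternate its action between rounds. This is admissible and does not change agent 1's view. With $p_t$ as in the previous proof, it follows that $p_t(1)\to1$ almost surely in $\mathcal M'$.

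The same holds in $\mathcal M$. The laws of the finite initial history in the two MAMDPs are mutually absolutely continuous, and the conditional laws of the quiet phase agree.

Now alternate two stages in $\mathcal M$. First play every vector $T+1$ times in a row, where $T$ is the time at which the stage starts. Then run a quiet phase until $p_t(1)\ge1/2$. There are only countably many possible starting times, so every quiet phase ends almost surely. This behaviour is admissible, yet the loss is at least $1/8$ infinitely often. ∎

Finally, the lists in (10) cannot be replaced by single actions, however these are chosen.

**Proposition 5**
*Consider one state, rewards in $\{0,1\}$, and three agents with two actions each. Let $\alpha<1/3$. No learners that output deterministic policies have loss tending to zero with probability at least $1-\alpha$ for every such MAMDP and every admissible behaviour.*

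**Proof:** Suppose that such learners exist. Since $U$ is finite, their loss tends to zero only if their output is optimal at all large times.

*1. The MAMDP.* Agents 1 and 2 choose signs $a$ and $b$, and agent 3 chooses *on* or *off*. In $\mathcal M$ the mean reward is $0$ when off. When on, it is $1$ for $a=b$ and $1/2$ for $a\ne b$. By randomizing agent 3's action, a behaviour can produce any law of $(a,b,r)$ with $\Pr(r=1\mid a,b)\le1/2$ for $a\neq b$.

Put $\delta_k=1/(k+2)$, $\mu_k=1-\delta_k$ and $N_k=4(k+2)$. For $x,y$ in the grid $\{0,1/N_k,\dots,1\}$, define a law $D_k(x,y)$ as follows.

- The reward is $1$ with probability $\mu_k$.
- Given $r=1$, we have $\Pr(a=+)=x$, $\Pr(b=+)=y$ and $\Pr(a\ne b)=|x-y|$.
- Given $r=0$, the signs are independent, with $\Pr(a=+)=x$ and $\Pr(b=+)=1/2$.

The law of $(a,r)$ depends only on $x$, and $a$ is independent of $r$. The law of $(b,r)$ depends only on $y$.

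Call $(x,y)$ *allowed* if $x=y$, or if $x$ and $y$ are neighbours in the grid and $x$ is the farther from $1/2$. Allowed laws can be produced in $\mathcal M$. For $x=y$, no mismatch has reward $1$. For neighbours, exactly one mismatched pair has positive mass together with $r=1$, and this mass is at most $\delta_k/4$. Its mass together with $r=0$ is $\delta_k\max\{x,1-x\}/2\ge\delta_k/4$.

*2. The stages.* Stage $k\ge1$ starts at a deterministic time $T_{k-1}$ and uses one allowed pair $(x,y)$. It opens by playing each of the four vectors with $a\ne b$ for $T_{k-1}+1$ steps. It continues with rounds $n=1,\dots,n_k$. Round $n$ consists of:

- (i) $n$ independent steps with law $D_k(x,y)$;
- (ii) for each sign $c$, $n$ steps with $a=b=c$, in which agent 3 is on independently with probability $\mu_{k-1}$;
- (iii) for each sign $c$, $n$ steps of $(c,c,\text{off})$.

We choose $n_k$ and the rule for selecting $(x,y)$ by induction on $k$.

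*3. The two ends of the grid force opposite outputs.* Suppose that stage $k$ never ends and uses $x=y=1$. Consider the MAMDP $\mathcal M_k^+$ with mean $\mu_k$ at $(+,+,\text{on})$, mean $\mu_{k-1}$ at the other vectors that are on, and mean $0$ when off. We claim that an admissible behaviour in $\mathcal M_k^+$ reproduces agent 1's view.

Before the rounds of stage $k$, the mean reward given the past and agent 1's current action is at most $\mu_{k-1}$. To imitate such a step, draw $a$ from its conditional law given agent 1's past view and coins, put $b=-a$, and switch on with the required probability.

In the rounds, use $(+,+,\text{on})$ for (i). For (ii), use $(+,-,\text{on})$ and $(-,b,\text{on})$. For (iii), use $(c,b,\text{off})$. Let the free sign $b$ alternate between rounds. Every vector then has runs of length $n$ at times $O(n^2)$ for infinitely many $n$, which proves the claim.

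Consequently, with probability at least $1-\alpha$, agent 1 outputs $+$ at all large times. Symmetrically, with $x=y=0$ it outputs $-$ at all large times with probability at least $1-\alpha$.

*4. Choosing the stage.* Condition on the history up to $T_{k-1}$. Let $F_1(x)$ and $F_2(y)$ be the conditional probabilities that agents 1 and 2 output $+$ at time $T_k$ if the stage uses $(x,y)$. By step 1, each depends only on the indicated parameter.

Fix $\alpha'\in(\alpha,1/3)$ and put $H_k=|F_1(1)-F_1(0)|$. By step 3, $\mathsf EH_k\ge1-2\alpha'$ for all sufficiently large $n_k$.

We also take $n_k$ so large that $T_k\le n_k^3$ and that, with probability at least $1-2^{-k}$, part (ii) of the last round contains runs of both vectors $(c,c,\text{on})$ of length

$$\ell=\Big\lceil\frac{\ln n_k}{2\ln(1/\mu_{k-1})}\Big\rceil .$$

This is possible because each of $\lfloor n_k/\ell\rfloor$ independent blocks is entirely on with probability at least $\mu_{k-1}n_k^{-1/2}$. We have $\ell/\ln T_k\ge1/(6\ln(1/\mu_{k-1}))\to\infty$, so these two vectors are almost surely $\infty$-persistent. The openings and part (iii) cover the other vectors. The behaviour is therefore admissible in $\mathcal M$.

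Let the behaviour select an allowed pair that maximizes $|F_1(x)-F_2(y)|$, and call the maximum $d_k$. Any two neighbours can be ordered so that $(x,y)$ is allowed, and then

$$|F_1(x)-F_1(y)|\le|F_1(x)-F_2(y)|+|F_2(y)-F_1(y)|\le2d_k .$$

Summing along the grid gives $d_k\ge H_k/(2N_k)$. The conditional probability that the two output signs differ at time $T_k$ is at least $d_k$.

*5. Infinitely many failures.* Since $\sum_k1/N_k=\infty$, the weighted means

$$Y_K=\frac{\sum_{k\le K}H_k/N_k}{\sum_{k\le K}1/N_k}\in[0,1]$$

tend to zero wherever $\sum_kH_k/N_k$ converges. By the reverse Fatou lemma,

$$\Pr\Big(\sum_kd_k=\infty\Big)\ge\mathsf E\limsup_KY_K\ge1-2\alpha'>\alpha .$$

By Lévy's lemma, the signs differ infinitely often with probability greater than $\alpha$. Such outputs are not optimal in $\mathcal M$, a contradiction. ∎

## 8. Discussion

The question left open by Lauer and Riedmiller has a quantitative answer in their framework. Once there is noise, infinitely many occurrences of every pair are not enough. Superlogarithmic runs are enough, and for the policy they are needed for only one optimal vector per state. In between, the best guarantee is (1), including its constant. This bound holds for any number of agents, states and actions.

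Each agent stores $O(|S|(|A_j|+L_t))$ numbers and needs $O(L_t)$ operations per step, where $L_t$ may grow only slightly faster than $\ln t$. It needs no knowledge of its teammates or of the training behaviour.

The bounds are exact in the worst case over the classes defined by $\sigma$ and $\kappa$, and a particular environment or behaviour may allow more. In particular, we have not determined the best dependence on $\beta$ when only a bound on the rewards is given. Persistence alone also gives no speed of convergence, since runs may be arbitrarily rare. When their frequency is known, (9) supplies one.
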